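# Optimal Causal Proportional Hazards Estimation with a Strong or Weak Binary Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary instrumental variable (IV) identifies the hazard ratio among compliers. Kianian, Kim, Fine and Peng proved that a weighted partial likelihood estimator of this ratio is consistent and asymptotically normal, with no model for the noncompliers. Their theory holds the proportion $\varepsilon$ of compliers fixed and does not address optimality. We construct an estimator from pairwise comparisons and let $\varepsilon$ vary with the sample size $n$. The estimator is consistent and asymptotically normal whenever $n\varepsilon^2\to\infty$, a condition that is necessary for locally uniform consistency. Throughout this range it attains the exact local asymptotic minimax risk, provided that the law of outcome, treatment and covariates among noncompliers has a bounded density relative to that among compliers. No smoothness of the survival or censoring distributions is required. The asymptotic variance never exceeds that of the weighted partial likelihood estimator and can be smaller by an arbitrarily large factor. In the two-sample problem with unlimited follow-up, we also show that estimation is possible with $n\varepsilon^2\to0$ if noncompliers fail more than twice as fast as compliers. We find the minimax rate in that setting and attain it adaptively.

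*Keywords:* Complier hazard ratio; Local asymptotic minimaxity; Noncompliance; Semiparametric efficiency; Weak instrument.

## 1. Introduction

When people choose their own treatment, a comparison of survival between the treated and the untreated mixes the effect of treatment with the reasons for the choice. This happens in observational studies and in randomized trials with noncompliance. A binary IV, such as the random assignment, identifies the effect among compliers, the subjects whose treatment follows the instrument (Angrist et al., 1996). Compliers may form most of the sample, as in the cancer screening trial analyzed by Kianian et al. (2021), or only a small minority. In either case the other subjects add noise, and one would like to remove as much of it as possible.

Several methods are available for the complier hazard ratio. Loeys and Goetghebeur (2003) treated trials without covariates. Cuzick et al. (2007) and Yu et al. (2015) used likelihoods that model the noncompliers as well. Kianian et al. (2021) assumed the Cox model for compliers alone and inserted the weights of Abadie (2003) into the partial likelihood score. Their Theorems 1 and 2 give consistency and asymptotic normality at a fixed distribution. Crommen et al. (2025) extended the weighting approach to a copula model for dependent censoring. Lee et al. (2023) studied complier survival probabilities, while Wang et al. (2023) and Tedesco et al. (2025) studied population hazard ratios under other identifying assumptions.

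Optimality theory exists for related problems. Hong and Nekipelov (2010) and Tang et al. (2025) derived efficiency bounds for complier parameters defined by moment conditions, with a strong instrument. Dovonon et al. (2024) derived bounds for moment models whose identification weakens with $n$, and Kaji (2021) gave a general theory of weak identification. These results do not cover the complier Cox model, which imposes a continuum of restrictions involving an unknown baseline hazard. To our knowledge, no optimal estimator has been given for it at any instrument strength.

In this work we strengthen the theorems of Kianian et al. (2021) in three ways.

1. We obtain consistency and asymptotic normality whenever $n\varepsilon^2\to\infty$, however slowly, and show that this condition is sharp. The at-risk probability need not be bounded away from zero.
2. Under one further domination condition, we find the exact local minimax risk over this whole range. A single estimator attains it. For fixed $\varepsilon$ the result gives the semiparametric efficiency bound.
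3. In the two-sample problem, we find the minimax rate under a tail condition on the noncompliers. It permits consistent estimation with instruments weaker than the $n^{-1/2}$ scale of Staiger and Stock (1997).

The construction draws on several existing ideas. Centered instruments are familiar from g-estimation (Robins and Tsiatis, 1991). Pairwise comparison of censored times goes back to Gehan (1965), and Chen and Cui (2026) use instrument-weighted pairs for other estimands. We combine a growing number of moments as in Chamberlain (1987), with the regularization of Carrasco and Florens (2000). Coussens and Spiess (2021) emphasize likely compliers through their covariates, whereas our weights also use follow-up time. Rates governed by relative tails appear in Khan and Tamer (2010).

Section 2 presents the model, the estimators and the theorems. Section 3 compares our estimator with the weighted partial likelihood estimator, and Section 4 concludes. Proofs are in the Appendices.

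## 2. Pairwise Estimation for Causal Proportional Hazards Models

### 2.1 Potential Outcomes Framework

Let $V$ be the binary instrument and $X$ the covariates. Let $D_v$ be the binary treatment taken when $V=v$. Let $T_d,C_d\in[0,\infty]$ be the survival and censoring times under treatment $d$.

**Assumptions (A1)–(A4).**

- (A1) *Independence:* $(T_0,T_1,C_0,C_1,D_0,D_1)\perp V\mid X$.
- (A2) *Exclusion:* $D=D_V$, $T=T_D$ and $C=C_D$.
- (A3) *First stage:* $\varepsilon=\Pr(D_1>D_0)>0$.
- (A4) *Monotonicity:* $D_1\ge D_0$.

Put $W=\min(T,C)$, assumed finite, and let $\delta=I(T\le C)$, $Z=(D,X)\in\mathbb R^p$ and $U=(W,\delta,Z)$. We observe $n$ independent copies of $O=(U,V)$. If $Q$ and $A$ denote the laws of $O$ among compliers and noncompliers, the law of $O$ is
$$P=\varepsilon Q+(1-\varepsilon)A.\tag{1}$$

Write $\pi=\pi(X)=\Pr(V=1\mid X)$. Under $Q$ we have $V=D$ and $Q(D=1\mid X)=\pi$. Under $A$ we have $A(V=1\mid U)=\pi$. Conversely, any two laws with these properties and any $\varepsilon\in(0,1]$ arise under (A1)–(A4): label a noncomplier an always-taker if $D=1$ and a never-taker otherwise.

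### 2.2 Model Formulation

Among compliers, we assume $T\perp C\mid Z$ and
$$\Pr(T>t\mid Z,D_1>D_0)=\exp\{-e^{\beta_0^\top Z}\Lambda(t)\},\tag{2}$$
where $\Lambda$ is continuous and finite on $[0,\infty)$ with $\Lambda(0)=0$. The first coordinate $\beta_d$ of $\beta_0$ is the causal log hazard ratio. For the instrument we assume
$$\operatorname{logit}\pi(X)=\alpha_0^\top\tilde X,\qquad \tilde X=(1,X).\tag{3}$$

This is the model of Kianian et al. (2021). We have stated the censoring assumptions in the form that their arguments use, namely joint independence in (A1) and independent censoring within the complier group. Survival and censoring among noncompliers are unrestricted and may be dependent.

We call $\vartheta=(\alpha,\beta,Q,A)$ a *configuration*. The distance between two configurations is the sum of the Euclidean distances in $\alpha,\beta$ and the total variation distances in $Q,A$. A configuration and a value of $\varepsilon$ determine $P$.

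### 2.3 Estimation

We write $Qg$ for $\int g\,dQ$, and similarly for other measures. Define
$$\omega=(2D-1)(V-\pi),\qquad w=|D-\pi|,\qquad \mu(g)=Q\{wg(U)\}.$$
Abadie's weight is $\kappa=\omega/w$. Under $A$, the weight $\omega$ has mean zero given $U$, and under $Q$ it equals $w$. Thus Abadie's identity takes the form
$$E\{\omega g(U)\}=\varepsilon\mu(g).\tag{4}$$

For a bounded function $f(t,z)$, define
$$k_{f,\beta}(U,U')=\delta\,I(W'\ge W)\{f(W,Z)-f(W,Z')\}e^{\beta^\top Z'},$$
$$\hat m_f(\beta)=n^{-2}\sum_{i,l}\hat\omega_i\hat\omega_l\,k_{f,\beta}(U_i,U_l).\tag{5}$$
Hats on $\omega$, $\kappa$ and $\pi$ indicate that an estimator $\hat\alpha$ has replaced $\alpha_0$. For $f(t,z)=z$ we write $\hat m_Z$. This is a weighted partial likelihood score in which each term has been multiplied by its risk-set denominator. No division by a sum of signed weights remains.

Let $Y(t)=I(W\ge t)$ and $M(t)=\delta I(W\le t)-\int_0^tYe^{\beta_0^\top Z}d\Lambda$. Define the measures
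$$\nu_t(B)=\mu\{Y(t)e^{\beta_0^\top Z}I(Z\in B)\},\qquad \nu(dt,dz)=\nu_t(dz)\,d\Lambda(t),$$
and let $s(t)$ be the total mass of $\nu_t$. For bounded real functions $f(t,z)$ and $b(x)$, put
$$h_f(t,z)=\int\{f(t,z)-f(t,z')\}\nu_t(dz'),\qquad \Gamma_f=\int h_f(t,z)\,z\,d\nu,$$
$$\phi_{f,b}(O)=\omega\int_0^\infty h_f(t,Z)\,dM(t)+(V-\pi)b(X).$$
For vector $f$, $\Gamma_f$ denotes the matrix with one row for each component of $f$.

Appendix A shows that the population version of (5) vanishes at $\beta_0$ and has derivative $-\varepsilon^2\Gamma_f$ there. Its first-order noise is $\varepsilon$ times an average of $\phi_{f,0}$, and the term involving $b$ is a mean-zero augmentation. This leads us to define $\Omega=\Omega(\vartheta,\varepsilon)$ by
$$c^\top\Omega c=\inf\{P\phi_{f,b}^2:\ f,b\text{ bounded},\ \Gamma_f=c\},\qquad c\in\mathbb R^p.\tag{6}$$
When $\Gamma_Z$ is nonsingular, (6) minimizes a nonnegative quadratic form over the fibers of a surjective linear map, so it is a quadratic form in $c$. The definition also applies at $\varepsilon=0$, where $P=A$.

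### 2.4 The Computational Algorithm

Let $f_1,\dots,f_p$ be the coordinates of $z$. Let $f_{p+j}$ be $1/j$ times the indicator of the $j$th box with rational corners in $(t,z)$-space, in any fixed enumeration. Define $b_1,b_2,\dots$ in the same way from the coordinates of $\tilde x$ and the rational boxes in $x$-space. Choose any $J=J_n\to\infty$, and put $\mathbf f=(f_1,\dots,f_J)$ and $\mathbf b=(b_1,\dots,b_J)$.

1. Compute $\hat\alpha$, $\ \hat\varepsilon=\max(n^{-1}\sum_i\hat\kappa_i,\ n^{-1/2})$ and $\hat\lambda=(n\hat\varepsilon^2)^{-1/8}$.

2. Let $\tilde\beta$ minimize $\|\hat m_Z(\beta)\|$ over the parameter space $\mathcal B$.

3. Form
$$\hat\Psi(\beta)=\begin{pmatrix}\hat\varepsilon^{-2}\hat m_{\mathbf f}(\beta)\\ (n\hat\varepsilon)^{-1}\sum_i(V_i-\hat\pi_i)\mathbf b(X_i)\end{pmatrix},$$
$$\hat\phi_i=\begin{pmatrix}\hat\omega_i(n\hat\varepsilon)^{-1}\sum_l\hat\omega_l\{k_{\mathbf f,\tilde\beta}(U_i,U_l)+k_{\mathbf f,\tilde\beta}(U_l,U_i)\}\\ (V_i-\hat\pi_i)\mathbf b(X_i)\end{pmatrix}.$$
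Put $\hat\Gamma=-\partial\hat\Psi(\tilde\beta)/\partial\beta^\top$ and $\hat\Sigma=n^{-1}\sum_i\hat\phi_i\hat\phi_i^\top$.

4. Set
$$\hat L=\{\hat\Gamma^\top(\hat\Sigma+\hat\lambda I)^{-1}\hat\Gamma\}^{-1}\hat\Gamma^\top(\hat\Sigma+\hat\lambda I)^{-1},\tag{7}$$
$$\hat\beta=\tilde\beta+\hat L\hat\Psi(\tilde\beta),\qquad \hat\Omega=\hat L\hat\Sigma\hat L^\top.$$

As safeguards, take $\hat L=0$ if the inverse in (7) does not exist, and keep $\hat\beta=\tilde\beta$ if the update is longer than $\hat\lambda$.

### 2.5 A Modified Scheme for Very Weak Instruments

If noncompliers fail early, the late risk sets may be rich in compliers even when $\varepsilon$ is tiny. Suppose that there are no covariates and that $\pi$ is known. Split the data into two samples of size $n'=\lfloor n/2\rfloor$. On the first, choose a landmark time $\hat t\ge0$ maximizing
$$\min_{d=0,1}\frac{\sum_i\omega_iI(W_i>t,D_i=d)}{\{\sum_iI(W_i>t,D_i=d)+\log n\}^{1/2}}.\tag{8}$$
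On the second, compute
$$B_d=\frac1{n'(n'-1)}\sum_{i\ne l}\omega_i\omega_l\,\delta_i\,I(D_i=d,\ D_l=1-d,\ \hat t<W_i\le W_l).$$
The landmark estimator is $\check\beta=\log(B_1/B_0)$ if both sums are positive, and zero otherwise. Its accuracy is governed by $F_n=\sup_{t\ge0}F_n(t)$, where
$$F_n(t)=n\min_{d}\frac{r_d(t)^2}{p_d(t)},\qquad r_d(t)=E\{\omega I(W>t,D=d)\},\qquad p_d(t)=P(W>t,D=d).$$
The quantity $F_n(t)$ measures the strength of the instrument among subjects still at risk after $t$.

### 2.6 Large Sample Results

Fix a configuration $\vartheta_0$ and a sequence $\varepsilon_n\in(0,1]$ with limit $\varepsilon_0\in[0,1]$. Write $P_0$ for the law (1) at $(\vartheta_0,\varepsilon_0)$ and $\Omega$ for $\Omega(\vartheta_0,\varepsilon_0)$. We use the following conditions.

(C1) $X$ lies in a fixed bounded set, and $\beta_0$ is interior to the compact convex set $\mathcal B$.

(C2) $\Gamma_Z$ is nonsingular at $\vartheta_0$.

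(C3) $\hat\alpha$ is $n^{1/2}$-consistent along every sequence of models converging to $(\vartheta_0,\varepsilon_0)$.

(C4) At $\vartheta_0$, the law of $U$ under $A$ has a bounded density with respect to its law under $Q$.

In Theorems 1 and 2, the $n$th sample is drawn from $(\vartheta_n,\varepsilon_n)$, where $\vartheta_n=(\alpha_n,\beta_n,Q_n,A_n)\to\vartheta_0$.

**Theorem 1 (Consistency).** *Under (C1)–(C3), if $n\varepsilon_n^2\to\infty$, then $\hat\beta-\beta_n\to0$ in probability. If the law is fixed and $\hat\alpha\to\alpha_0$ almost surely, then $\hat\beta\to\beta_0$ almost surely.*

**Theorem 2 (Asymptotic normality).** *Assume (C1)–(C3) and $n\varepsilon_n^2\to\infty$.*

*(a) If $\vartheta_n=\vartheta_0$, then $\varepsilon_nn^{1/2}(\hat\beta-\beta_0)\to_dN(0,\Omega)$ and $\hat\Omega\to_p\Omega$.*

*(b) In general, every subsequence has a further subsequence along which $\varepsilon_nn^{1/2}(\hat\beta-\beta_n)\to_dN(0,\Omega')$ and $\hat\Omega\to_p\Omega'$, for some matrix $\Omega'\le\Omega$.*

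Let $\mathcal N_n(r)$ consist of all $(\vartheta,\varepsilon)$ such that $\vartheta$ is within distance $r$ of $\vartheta_0$ and $|\varepsilon/\varepsilon_n-1|\le r$. Infima over $\hat\psi$ below run over all estimators.

**Theorem 3 (Optimality).** *Assume (C1)–(C3).*

*(a) If $n\varepsilon_n^2\not\to\infty$, then for every $r>0$ there is $\Delta>0$ such that*
$$\limsup_n\ \inf_{\hat\psi}\ \sup_{\mathcal N_n(r)}\Pr(|\hat\psi-\beta_d|\ge\Delta)\ge1/4.$$

*(b) Suppose that $n\varepsilon_n^2\to\infty$ and (C4) holds. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. For every $c\in\mathbb R^p$,*
$$\lim_{r\downarrow0}\ \liminf_n\ \inf_{\hat\psi}\ \sup_{\mathcal N_n(r)}E\,\ell\{\varepsilon_nn^{1/2}(\hat\psi-c^\top\beta)\}=E\,\ell\{N(0,c^\top\Omega c)\}.$$
*The estimator $c^\top\hat\beta$ attains this value, with $\limsup$ in place of $\liminf$. For fixed $\varepsilon$, the matrix $\Omega/\varepsilon^2$ is the semiparametric efficiency bound. The lower bounds hold even when $\alpha_0$ is known.*

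Part (a) leaves the noncompliers unrestricted. The next theorem shows what changes when their tails are controlled.

**Theorem 4 (Very weak instruments).** *Consider laws with no covariates, a known $\pi\in(0,1)$, $\beta$ in a fixed bounded set, and $\Pr(C=\infty\mid D=d,D_1>D_0)\ge c_0$ for $d=0,1$, where $c_0\in(0,1/2]$ is fixed.*

*(a) Along any sequence of such laws with $F_n/\log n\to\infty$, we have $\check\beta-\beta=O_p(F_n^{-1/2})$.*

*(b) Fix $\beta_0$ and $R>0$ with $R\neq2$. Let $\mathcal P_n$ consist of those laws with complier proportion $\varepsilon_n$, with $|\beta-\beta_0|\le1/\log n$, and with*
$$A(W>t,D=d)\le\exp\{-Re^{\beta d}\Lambda(t)\},\qquad t\ge0,\ d=0,1.\tag{9}$$
*Define*
$$\gamma=\begin{cases}2,&R<2,\\[2pt] 1+\dfrac1{1+(R-2)e^{-|\beta_0|}},&R>2.\end{cases}$$
*If $\varepsilon_n\to0$ and $n\varepsilon_n^\gamma/(\log n)^2\to\infty$, the minimax rate over $\mathcal P_n$ is $(n\varepsilon_n^\gamma)^{-1/2}$. More precisely, $\check\beta-\beta=O_p\{(n\varepsilon_n^\gamma)^{-1/2}\}$ uniformly over $\mathcal P_n$, and for some $\eta>0$,*
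$$\liminf_n\ \inf_{\hat\psi}\ \sup_{\mathcal P_n}\Pr\{|\hat\psi-\beta|\ge\eta(n\varepsilon_n^\gamma)^{-1/2}\}\ge1/4.$$

Condition (C2) is equivalent to nonsingularity of the Cox information among compliers. Both fail exactly when some nonzero linear combination of $Z$ is constant on the risk set for $\Lambda$-almost every $t$. Condition (C3) holds when $\alpha$ is known. It also holds for logistic maximum likelihood when $P_0(\tilde X\tilde X^\top)$ is nonsingular. Thus, after enlarging $\mathcal B$ if necessary, Theorems 1 and 2 apply under the conditions of Kianian et al. (2021), since their proofs use (C3) only along the sequence being sampled.

Condition (C4) is used only for the exact lower bound. For fixed $\varepsilon<1$, it says that the projected weight $\kappa_v=\Pr(D_1>D_0\mid U)$ of Abadie et al. (2002) is bounded away from zero.

Condition (9) holds if noncompliers have at least $R$ times the hazard of compliers on the same treatment. For example, $R=3$ and $\beta_0=0$ give $\gamma=3/2$. Then $\check\beta$ is consistent for $\varepsilon_n=n^{-a}$ with any $a<2/3$, whereas the unrestricted problem requires $a<1/2$. The estimator uses no knowledge of $R$, $\varepsilon_n$ or $\Lambda$.

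### 2.7 Variance Estimation

Appendix B shows that $\hat\varepsilon/\varepsilon_n\to_p1$. In the setting of Theorem 2(a), if $c^\top\Omega c>0$, Wald intervals with standard error $\{c^\top\hat\Omega c/(n\hat\varepsilon^2)\}^{1/2}$ therefore have the nominal asymptotic coverage. The same formula serves for fixed and for vanishing $\varepsilon_n$.

## 3. Efficiency Comparison

Fix a law satisfying the conditions of Kianian et al. (2021). Let $e(t)=Q\{Y(t)Ze^{\beta_0^\top Z}\}/Q\{Y(t)e^{\beta_0^\top Z}\}$, and let $\Sigma_0$ be the Cox information among compliers. When $\alpha$ is known or is estimated by maximum likelihood, their $\kappa$-weighted estimator has an influence function of the form
$$\varepsilon^{-1}\Sigma_0^{-1}\Big[\kappa\int\{Z-e(t)\}\,dM(t)+(V-\pi)b(X)\Big]\tag{10}$$
for a bounded vector function $b$.

Under their at-risk condition, $f=\{z-e(t)\}/\{w\,s(t)\}$ is bounded over the follow-up period. It satisfies $h_f=\{z-e(t)\}/w$ and $\Gamma_f=\Sigma_0$. By (6), the variance of (10) is at least $\Omega/\varepsilon^2$ for every $b$. Hence $\hat\beta$ is at least as efficient as their estimator and all its covariate-augmented versions. This conclusion does not need (C4).

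The gap can be computed exactly in a simple design.

**Proposition 1.** *Suppose that there are no covariates, $\pi=1/2$, $\beta_0=0$, $\Lambda(t)=t$ and $C=\tau$ for all subjects. Suppose that always-takers and never-takers are equally frequent and share a survival distribution. Write $M=\delta-W$. The asymptotic variances of $\hat\beta$ and of the best estimator of the form (10) are, respectively,*
$$\frac4{E(\kappa_v^2M^2)}\qquad\text{and}\qquad\frac{4\operatorname{var}(M)}{\{E(\kappa_vM^2)\}^2}.$$

*Proof.* For $t\le\tau$, the measure $\nu_t$ gives mass $e^{-t}/4$ to each treatment, so $h_f(t,0)=-h_f(t,1)$. Hence $\phi_{f,b}=(V-\frac12)G$, where $G=\int h_f(t,1)\,dM(t)+b$, and
$$\Gamma_f=Q(GM)/4=E(\kappa_vMG)/(4\varepsilon).$$
By formula (C.3) in Appendix C, $G$ ranges over all bounded functions of $(W,\delta)$. Since $P\phi_{f,b}^2=E(G^2)/4$, the Cauchy–Schwarz inequality shows that the minimum in (6) is attained at a multiple of $\kappa_vM$. This gives the first expression. In (10), $G$ is a multiple of $M$ plus a constant, and the best constant centers it. This gives the second. ∎

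Suppose now that all noncompliers survive beyond $\tau$, and put $q=1-e^{-\tau}$. The second variance divided by the first is
$$\frac{q+(1-\varepsilon)\tau^2}{q^2}\left\{q-\frac{(1-\varepsilon)\tau^2e^{-\tau}}{1-\varepsilon+\varepsilon e^{-\tau}}\right\}.$$

**Table 1.** Asymptotic variance of the best augmented $\kappa$-weighted estimator relative to $\hat\beta$.

| | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=5$ |
|---|---|---|---|---|
| $\varepsilon=2/3$ | 1.02 | 1.29 | 2.37 | 7.82 |
| $\varepsilon=1/3$ | 1.04 | 1.69 | 3.95 | 14.77 |

For every fixed $\varepsilon<1$, the ratio diverges as $\tau\to\infty$. Meanwhile the variance of $\hat\beta$ tends to $4/\varepsilon$, the value available to an analyst who knows which subjects are compliers.

## 4. Concluding Remarks

Abadie's weights remove the bias caused by noncompliers but can retain much of their noise. Choosing the weights jointly over time, treatment and covariates attains the minimax risk at every instrument strength that permits locally uniform consistency.

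Some limitations remain. We have kept the logistic model for the instrument, and the exact lower bound is proved only under (C4). When $\varepsilon_n\to0$, the lower bounds in Theorem 3 use neighborhoods that allow both kinds of noncomplier. Theorem 4 needs unlimited follow-up for a fraction of compliers, and it does not settle $R=2$ or the case with covariates. Our results are asymptotic, and we have not studied finite-sample choices of $J$ or of the regularization.

## Appendix A. Justifications for the Pairwise Equations

The symbol $\lesssim$ hides constants that do not depend on $n$ or $J$. By (C1) and (3), $\pi$ is bounded away from $0$ and $1$. The Euclidean norms of $\mathbf f$ and $\mathbf b$ are bounded uniformly in $J$.

For a kernel $k$, put $k^s(u,u')=k(u,u')+k(u',u)$. Define
$$m_f(\beta)=\mu\otimes\mu(k_{f,\beta}),\qquad H_{f,\beta}(u)=\int k^s_{f,\beta}(u,u')\,\mu(du').$$

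**Lemma 1.** *At any configuration with regression parameter $\beta_0\in\mathcal B$, the following hold for bounded $f$.*

*(i) $m_f(\beta)=-\int h_f(t,z)e^{(\beta-\beta_0)^\top z}d\nu$. In particular $m_f(\beta_0)=0$, and the derivative at $\beta_0$ is $-\Gamma_f$.*

*(ii) $H_{f,\beta_0}(U)=\int h_f(t,Z)\,dM(t)$. In particular $\phi_{f,b}$ is bounded and $E(\phi_{f,b}\mid X)=0$.*

*(iii) $\|m_Z(\beta)\|\gtrsim\lambda_{\min}(\Gamma_Z)\|\beta-\beta_0\|$ for $\beta\in\mathcal B$.*

*Proof.* Model (2) and independent censoring give $\mu\{\delta g(W,Z)\}=\int g\,d\nu$ for bounded $g$. Therefore
$$m_f(\beta)=\iiint\{f(t,z)-f(t,z')\}e^{(\beta-\beta_0)^\top z'}\nu_t(dz)\nu_t(dz')\,d\Lambda(t).$$
Integrating over $z$ and noting that $\int h_f\,d\nu_t=0$ proves (i).

In the same way,
$$\int k_{f,\beta_0}(U,u')\mu(du')=\delta h_f(W,Z),\qquad \int k_{f,\beta_0}(u',U)\mu(du')=-\int h_f(t,Z)Y(t)e^{\beta_0^\top Z}d\Lambda(t).$$
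Adding gives the formula in (ii). The conditional mean is zero by (4) and the martingale property of $M$ under $Q$.

For (iii), put $a=\beta-\beta_0$. Symmetrizing in $z,z'$ and applying the mean value theorem gives
$$-a^\top m_Z(\beta)=\tfrac12\iiint(a^\top z-a^\top z')(e^{a^\top z}-e^{a^\top z'})\,d\nu_t\,d\nu_t\,d\Lambda\ \gtrsim\ \tfrac12\iiint(a^\top z-a^\top z')^2\,d\nu_t\,d\nu_t\,d\Lambda.$$
The last expression is $a^\top\Gamma_Za$. ∎

**Lemma 2.** *If $\Gamma_Z$ is nonsingular, the infimum in (6) is unchanged when $f$ and $b$ are restricted to finite linear combinations of the $f_j$ and $b_j$.*

*Proof.* Let $\bar\nu$ be the sum of the images of $(P+Q)\otimes Q$ under the four maps to $(W,Z)$, $(W,Z')$, $(W',Z)$ and $(W',Z')$. The kernel representations in Lemma 1 and Jensen's inequality give
$$\|\phi_{f,b}\|_{L^2(P)}+\|\Gamma_f\|\lesssim\|f\|_{L^2(\bar\nu)}+\|b\|_{L^2(P)}.$$
Indicators of rational boxes span a dense subspace of $L^2$ of any finite Borel measure. Any feasible pair $(f,b)$ can therefore be approximated by finite combinations. The resulting small error in $\Gamma_f$ is removed by adding a small linear function of $z$. ∎

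## Appendix B. Proofs of Theorem 1 and Theorem 2

Population quantities in this appendix are evaluated at $(\vartheta_n,\varepsilon_n)$. The sampling law is $P_n$ and the empirical measure is $\mathbb P_n$. Write $\varepsilon=\varepsilon_n$, $\rho=(n\varepsilon^2)^{-1/2}\to0$ and $\lambda=\rho^{1/4}$. Note that $n^{-1/2}=\varepsilon\rho\le\rho$.

The weight $\kappa$ is bounded and has mean $\varepsilon$ by (4). By (C3), $\max_i|\hat\kappa_i-\kappa_i|=O_p(n^{-1/2})$. Hence
$$\hat\varepsilon/\varepsilon=1+O_p(\rho),\qquad\hat\lambda/\lambda=1+O_p(\rho).\tag{B.1}$$
Let $\hat\mu$ be the signed measure with mass $\hat\omega_i/n$ at $U_i$, so that $\hat m_f(\beta)=\hat\mu\otimes\hat\mu(k_{f,\beta})$.

**Lemma 3.** *Let $k$ be $k_{\mathbf f,\beta}$ or one of its first derivatives in $\beta$, and let $H(u)=\int k^s(u,u')\mu(du')$. Uniformly over $\beta\in\mathcal B$, in Euclidean norm,*

*(i) $(\hat\mu-\varepsilon\mu)(H)=O_p(n^{-1/2})$;*

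*(ii) $\hat\mu\otimes\hat\mu(k)=\varepsilon^2\mu\otimes\mu(k)+\varepsilon(\hat\mu-\varepsilon\mu)(H)+O_p(n^{-1})$;*

*(iii) $[n^{-1}\sum_i\|\hat\mu\{k^s(U_i,\cdot)\}-\varepsilon H(U_i)\|^2]^{1/2}=O_p(n^{-1/2})$.*

*Proof.* First let $k$ be any deterministic vector kernel with $\|k\|\le1$. Write $\hat\mu-\varepsilon\mu=\xi+\zeta$. Here $\xi=n^{-1}\sum_i\xi_i$ with $\xi_i(g)=\omega_ig(U_i)-\varepsilon\mu(g)$, and $\zeta$ has mass $(\hat\omega_i-\omega_i)/n$ at $U_i$. The $\xi_i$ are independent and centered, with total variation at most $2$. Also $\Delta_n=\max_i|\hat\omega_i-\omega_i|=O_p(n^{-1/2})$.

Consider three seminorms of $k$:
$$N_1=\|\xi(H)\|,\qquad N_2=\Big[n^{-1}\sum_i\|\xi\{k^s(U_i,\cdot)\}\|^2\Big]^{1/2},\qquad N_3=\|\xi\otimes\xi(k)\|.$$
Independence gives $EN_1^2\lesssim n^{-1}$. Conditioning on $O_i$ and separating the term $\xi_i$ gives $EN_2^2\lesssim n^{-1}$. The off-diagonal terms $\xi_i\otimes\xi_l(k)$ are centered, and they are uncorrelated for distinct unordered pairs. The diagonal terms contribute $O(n^{-1})$ to $N_3$, so $EN_3^2\lesssim n^{-2}$. These bounds do not depend on the dimension of $k$.

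By bilinearity, the errors in (i), (ii) and (iii) are at most constant multiples of
$$N_1+\Delta_n,\qquad N_3+\Delta_nN_2+\Delta_n^2,\qquad N_2+\Delta_n.$$

For uniformity, expand $e^{\beta^\top z'}=\sum_a\beta^a(z')^a/a!$ over multi-indices $a$. Apply the moment bounds to each coefficient kernel and use the triangle inequality. Since $\sum_a\sup|\beta^a|\sup|z^a|/a!<\infty$, each $E\sup_\beta N_j$ has the same order as for a single kernel. ∎

*Proof of Theorem 1.* Lemma 3 gives
$$\sup_{\beta\in\mathcal B}\|\varepsilon^{-2}\hat m_{\mathbf f}(\beta)-m_{\mathbf f}(\beta)\|=O_p(\rho),\tag{B.2}$$
and the same bound for first derivatives. By Lemma 1(i), $\Gamma_Z$ is the integral of a bounded kernel, so it converges to its nonsingular value at $\vartheta_0$. Since $\|\hat m_Z(\tilde\beta)\|\le\|\hat m_Z(\beta_n)\|$, (B.2) gives $m_Z(\tilde\beta)=O_p(\rho)$. Lemma 1(iii) then yields
$$\tilde\beta-\beta_n=O_p(\rho).\tag{B.3}$$
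Consistency follows from $\|\hat\beta-\tilde\beta\|\le\hat\lambda$.

For a fixed law, $\hat m_Z$ is uniformly Lipschitz in $(\hat\alpha,\beta)$. The strong law for U-statistics therefore gives $\hat m_Z\to\varepsilon^2m_Z$ uniformly on $\mathcal B$, almost surely. Lemma 1(iii) gives $\tilde\beta\to\beta_0$ almost surely. Also $\hat\varepsilon\to\varepsilon$, and hence $\hat\lambda\to0$, almost surely. ∎

*Proof of Theorem 2.* Define
$$G=\begin{pmatrix}(2D-1)H_{\mathbf f,\beta_n}(U)\\ \mathbf b(X)\end{pmatrix},\qquad\phi=(V-\pi)G,\qquad\Sigma_n=P_n\phi\phi^\top,\qquad\Gamma_n=\begin{pmatrix}\Gamma_{\mathbf f}\\0\end{pmatrix}.$$
All four have bounded norms. Let $L_n$ be given by (7) with $(\Gamma_n,\Sigma_n,\lambda)$ in place of their estimates, and put $\Omega_n=L_n\Sigma_nL_n^\top$.

*Step 1: the limiting variance.* The vector $L_n^\top c$ minimizes $a^\top(\Sigma_n+\lambda I)a$ subject to $\Gamma_n^\top a=c$. Given $\eta>0$, Lemma 2 provides finite combinations $f,b$ such that, at the limiting configuration, $\Gamma_f=c$ and $P_0\phi_{f,b}^2\le c^\top\Omega c+\eta$.

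The kernels are bounded and $Q_n,A_n$ converge in total variation. Hence $\phi_{f,b}$ converges uniformly, and $\Gamma_f$ and $P_n\phi_{f,b}^2$ converge to their limiting values. Changing the first $p$ coefficients of $f$ by $o(1)$ makes its coefficient vector feasible at stage $n$. This vector has bounded norm and $\lambda\to0$, so
$$\limsup_n\{c^\top\Omega_nc+\lambda\|L_n^\top c\|^2\}\le c^\top\Omega c.\tag{B.4}$$
In particular $\|L_n\|\lesssim\lambda^{-1/2}$.

If $\vartheta_n=\vartheta_0$, then $c^\top L_n\phi$ is feasible in (6), and $P_n\ge\{1-o(1)\}P_0$ as measures by (1). Thus $c^\top\Omega_nc\ge\{1-o(1)\}c^\top\Omega c$. In this case $\Omega_n\to\Omega$.

*Step 2: the estimated weights.* By Lemma 3(iii), (B.1) and (B.3), $n^{-1}\sum_i\|\hat\phi_i-\phi(O_i)\|^2=O_p(\rho^2)$. Since $\|\phi\|$ is bounded, $\mathbb P_n\phi\phi^\top-\Sigma_n=O_p(n^{-1/2})$ in Frobenius norm. Together with the derivative version of (B.2), this gives
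$$\|\hat\Sigma-\Sigma_n\|+\|\hat\Gamma-\Gamma_n\|=O_p(\rho).$$

The two regularized inverses have norms $O_p(\lambda^{-1})$, so they differ by $O_p(\rho\lambda^{-2})$. Moreover,
$$\Gamma_n^\top(\Sigma_n+\lambda I)^{-1}\Gamma_n\ge\Gamma_Z^\top\Gamma_Z/(\|\Sigma_n\|+\lambda).$$
The inverse of the left side is therefore bounded, and it differs from its sample version by $O_p(\rho\lambda^{-2})$. It follows that
$$\|\hat L-L_n\|=O_p(\rho\lambda^{-3})=O_p(\rho^{1/4}),\qquad\|\hat\Omega-\Omega_n\|=O_p(\rho^{1/8}).\tag{B.5}$$

*Step 3: expansion.* Ignore the safeguard on the update for now. At $\beta_n$ we have $m_{\mathbf f}=0$ and $\mu(H_{\mathbf f,\beta_n})=2m_{\mathbf f}=0$. Lemma 3, (B.1) and a Taylor expansion in $\alpha$ give
$$\hat\Psi(\beta_n)=\varepsilon^{-1}\mathbb P_n\{(V-\hat\pi)G\}+O_p(\rho^2)=\varepsilon^{-1}\{\mathbb P_n\phi-\Xi_n(\hat\alpha-\alpha_n)\}+O_p(\rho^2),$$
where $\Xi_n=P_n\{\pi(1-\pi)G\tilde X^\top\}$.

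On the segment from $\beta_n$ to $\tilde\beta$, the derivative of $\hat\Psi$ is $-\hat\Gamma+O_p(\rho)$. We also have $\hat L\hat\Gamma=I$ with probability tending to one, $\|\hat L\|\rho\to_p0$ and $\|n^{1/2}\mathbb P_n\phi\|=O_p(1)$. Using (B.5), we obtain
$$\rho^{-1}(\hat\beta-\beta_n)=n^{1/2}\mathbb P_n(L_n\phi)-L_n\Xi_n\,n^{1/2}(\hat\alpha-\alpha_n)+o_p(1).\tag{B.6}$$

*Step 4: the effect of estimating $\alpha$.* We have $(V-\pi)^2=\pi(1-\pi)+(1-2\pi)(V-\pi)$ and $E(\phi\mid X)=0$. Hence
$$\Xi_n=P_n\{\phi\,(V-\pi)\tilde X^\top\}=\Sigma_n\Pi,$$
where the matrix $\Pi$ selects the coordinates corresponding to $b_1,\dots,b_p$. Because $\Gamma_n^\top\Pi=0$, we have $L_n(\Sigma_n+\lambda I)\Pi=0$. Thus $L_n\Xi_n=-\lambda L_n\Pi=O(\lambda^{1/2})$, and the second term in (B.6) is negligible.

The summands $L_n\phi$ are centered, have variance $\Omega_n$, and are bounded by a multiple of $\lambda^{-1/2}\le n^{1/16}$. The Lindeberg theorem applies along any subsequence on which $\Omega_n$ converges. Step 1 and (B.5) now give both assertions. Finally, the update has length $O_p(\rho)=o_p(\hat\lambda)$, so the safeguard is inactive with probability tending to one. ∎

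## Appendix C. Proof of Theorem 3

Here $Q$ and $A$ belong to $\vartheta_0$, and all submodels keep $\alpha=\alpha_0$. We also use $Q$ for the joint law of $(Z,T,C)$ among compliers.

*Reference laws.* Let $\tilde A$ be the noncomplier law obtained by drawing $U$ from $Q$ and then $V$ from the Bernoulli distribution with mean $\pi(X)$. For $0<\eta<\min(1,r/4)$, put
$$A^\eta=(1-\eta)A+\eta\tilde A,\qquad P_n^*=\varepsilon_nQ+(1-\varepsilon_n)A^\eta,\qquad P^*=\varepsilon_0Q+(1-\varepsilon_0)A^\eta.$$
Since $dQ/d\tilde A=I(V=D)/(1-w)$ is bounded, $x_n=dQ/dP_n^*$ is bounded uniformly in $n$. Also $y_n=(1-\varepsilon_n)dA^\eta/dP_n^*\le1$. Define $x,y$ in the same way from $P^*$. When $\varepsilon_0>0$, these bounds hold with $\eta=0$ as well.

*Submodels.* Choose $\dot\beta\in\mathbb R^p$ and bounded functions $g_1(X)$, $g_2(t)$, $g_3(C,Z)$ and $g_4(U)$, with $Q(g_3\mid Z)=0$. Put $v(t,z)=\dot\beta^\top z+g_2(t)$. Among compliers, multiply the law of $X$ by $1+\theta g_1$, the hazard by $e^{\theta v}$, and the conditional law of $C$ by $1+\theta g_3$. After normalization, this gives a complier law with parameter $\beta_0+\theta\dot\beta$. Its unnormalized observed-data density relative to $Q$ is
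$$l_\theta=(1+\theta g_1)\{1+\theta Q(g_3\mid U)\}\exp\Big\{\theta\delta v(W,Z)-\int(e^{\theta v}-1)Ye^{\beta_0^\top Z}d\Lambda\Big\}.$$
The variable $e^{\beta_0^\top Z}\Lambda(W)$ is stochastically smaller than a standard exponential variable. Dominated convergence therefore gives, in $L^4(Q)$ as $\theta\to0$,
$$(l_\theta-1)/\theta\ \to\ q:=g_1+Q(g_3\mid U)+\int v\,dM.\tag{C.1}$$

*Part (a).* Take $\dot\beta=(1,0,\dots,0)$ and all $g_j=0$, so that $l_\theta Q$ is a probability law. Replace $Q$ by $l_\theta Q$ in $P_n^*$. The chi-square divergence of the new law from $P_n^*$ is
$$\varepsilon_n^2Q\{x_n(l_\theta-1)^2\}\lesssim\varepsilon_n^2\theta^2.$$
Pass to a subsequence on which $n\varepsilon_n^2$ is bounded. For a small fixed $\theta>0$, both models lie in $\mathcal N_n(r)$ and their $n$-fold products are within total variation distance $1/2$. Their values of $\beta_d$ differ by $\theta$. Under one of them, any estimator errs by at least $\theta/2$ with probability at least $1/4$.

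*Part (b), upper bound.* If the bound failed for $c^\top\hat\beta$, there would be $r_k\to0$, $n_k\to\infty$ and models in $\mathcal N_{n_k}(r_k)$ whose risks exceed the stated value by a fixed amount. This contradicts Theorem 2(b).

*Part (b), lower bound.* We proceed in three steps.

*Step 1: local asymptotic normality.* For $u\in\mathbb R$, let $\theta_n=u/(\varepsilon_nn^{1/2})\to0$. Let $P_{n,u}$ be the normalization of
$$\varepsilon_nl_{\theta_n}Q+(1-\varepsilon_n)(1+un^{-1/2}g_4)A^\eta.$$
For large $n$ this is a model in $\mathcal N_n(r)$. By (C.1) and the bounds on $x_n$ and $y_n$,
$$dP_{n,u}/dP_n^*=1+un^{-1/2}\dot p_n+o(n^{-1/2})\quad\text{in }L^2(P_n^*),$$
where $\dot p_n$ is $x_nq+y_ng_4$ minus its mean.

The $\dot p_n$ have bounded fourth moments. By dominated convergence, applied to densities relative to $Q+A^\eta$, their variances tend to $\mathcal I=P^*\dot p^2$, where $\dot p$ is $xq+yg_4$ minus its mean. Expanding the logarithm shows that the sample log likelihood ratio is $u\Delta_n-u^2\mathcal I/2+o_p(1)$, with $\Delta_n\to_dN(0,\mathcal I)$.

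The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states the following for such experiments. If $\mathcal I>0$ and the rescaled parameter equals $au$, then for any estimator sequence the supremum over finite sets of $u$ of the lower limit of the maximum risk is at least $E\ell\{N(0,a^2/\mathcal I)\}$. Here $a=c^\top\dot\beta$. It remains to bound $\sup(c^\top\dot\beta)^2/P^*\dot p^2$ from below, the supremum being over all directions.

*Step 2: the form of the canonical gradient.* For every $\varphi\in L^2(P^*)$ with mean zero,
$$P^*(\varphi\dot p)=Q(\varphi q)+(1-\varepsilon_0)A^\eta(\varphi g_4).$$
For $\varphi=\phi_{f,b}$, the last term vanishes. Under $Q$, the integral $\int h_f\,dM$ has mean zero given $(Z,C)$, and $D-\pi$ has mean zero given $X$. The martingale isometry therefore gives $P^*(\phi_{f,b}\dot p)=\int h_fv\,d\nu=\Gamma_f^\top\dot\beta$.

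Choose $f$ with $\Gamma_f=c$, and let $\varphi^*$ be the projection of $\phi_{f,0}$ onto the closure of the linear space of scores $\dot p$. The supremum in Step 1 equals $P^*\varphi^{*2}$, and for all directions
$$Q(\varphi^*q)+(1-\varepsilon_0)A^\eta(\varphi^*g_4)=c^\top\dot\beta.\tag{C.2}$$

Because $x$ is bounded, $\varphi^*\in L^2(Q)$. Varying $g_1$ in (C.2) gives $Q(\varphi^*\mid X)=0$. Hence $Q(\varphi^*\mid Z)=(D-\pi)b^*(X)$ for some $b^*\in L^2(Q)$. Put $\xi=\varphi^*-Q(\varphi^*\mid Z)$. Varying $g_3$ gives $Q(\xi\mid Z,C)=0$.

We now use a standard martingale representation (compare Ritov and Wellner, 1988). Fix $Z=z$, write $\xi=\xi(W,\delta)$, and let $F$ be the conditional distribution function of $T$. For almost every value of $C$,
$$\int_0^C\xi(t,1)\,dF(t)+\{1-F(C)\}\xi(C,0)=0,$$
the second term being absent if $C=\infty$. On the range of follow-up, define
$$\chi(t)=\frac{\int_0^t\xi(t',1)\,dF(t')}{1-F(t)},\qquad h(t)=\xi(t,1)+\chi(t).\tag{C.3}$$
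Then $d\chi=h\,e^{\beta_0^\top z}d\Lambda$ and $\xi(C,0)=-\chi(C)$, so $\xi=\int h\,dM$. The same formulas show that $\int_0^th\,dM$ is the conditional mean of $\xi$ given $Z$, $C$ and the history up to $t$. It is thus a square-integrable martingale, and $Q\{\delta h(W,Z)^2\}=Q\xi^2$. Consequently $h^*=h/w$ belongs to $L^2(\nu)$.

Varying $g_2$ and $\dot\beta$ in (C.2) now gives
$$\int h^*(t,z)\,\nu_t(dz)=0\quad\text{for }\Lambda\text{-almost every }t,\qquad\int h^*z\,d\nu=c.\tag{C.4}$$
We have shown that, $Q$-almost surely,
$$\varphi^*=(V-\pi)G^*(U),\qquad G^*=(2D-1)\int h^*dM+b^*(X).\tag{C.5}$$

If $\varepsilon_0<1$, varying $g_4$ gives $A^\eta(\varphi^*\mid U)=0$. By (C4), equation (C.5) holds at $V=D$ for $A^\eta$-almost every $U$. The zero conditional mean then forces it at the other value of $V$. Hence (C.5) holds $P^*$-almost surely.

*Step 3: approximation by bounded weights.* Let $[\cdot]_N$ denote truncation at $\pm N$, and put
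$$f^{(N)}=I\{s(t)\ge1/N\}\,[h^*]_N/s(t),\qquad b^{(N)}=[b^*]_N.$$
Then $h_{f^{(N)}}$ is obtained by centering $I\{s(t)\ge1/N\}[h^*]_N$ under $\nu_t/s(t)$. Centering is a contraction in $L^2(\nu)$, and it fixes $h^*$ by (C.4). Therefore $h_{f^{(N)}}\to h^*$ in $L^2(\nu)$ and $\Gamma_{f^{(N)}}\to c$.

By the martingale isometry, the corresponding functions of $U$ converge to $G^*$ in $L^2(Q)$. By (C4), they also converge in $L^2(P^*)$. Since $P^*\ge(1-\eta)P_0$, definition (6) gives
$$P^*\varphi^{*2}=\lim_NP^*\phi_{f^{(N)},b^{(N)}}^2\ge(1-\eta)\,c^\top\Omega c.$$
Letting $\eta\downarrow0$ proves the lower bound.

For fixed $\varepsilon>0$, take $\eta=0$. Every function feasible in (6) projects onto $\varphi^*$, so $P_0\varphi^{*2}=c^\top\Omega c$. Together with the upper bound, this identifies $\Omega/\varepsilon^2$ as the efficiency bound. ∎

## Appendix D. Proof of Theorem 4

Write $S_d(t)=\exp\{-e^{\beta d}\Lambda(t)\}$. Since $W$ is finite and $C=\infty$ has positive probability, $\Lambda(\infty)=\infty$. By (4),
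$$c_0\,\varepsilon\pi(1-\pi)S_d(t)\le r_d(t)\le\varepsilon\pi(1-\pi)S_d(t).\tag{D.1}$$

*Part (a).* Let $N(t)$ count the subjects of the first sample with $W>t$ in a given $(V,D)$ cell. For an absolute constant $K$, with probability $1-O(n^{-1})$,
$$|N(t)-EN(t)|\le K[\{EN(t)\log n\}^{1/2}+\log n]\quad\text{for all }t\text{ and all four cells}.$$
To see this, reduce to the uniform empirical distribution function by the quantile transformation. Then apply Bernstein's inequality at the multiples of $1/n'$, and use monotonicity between them.

On this event the squared denominator in (8) is within constant factors of $n'p_d(t)+\log n$. The $d$th ratio in (8) therefore equals a factor bounded above and away from zero, multiplied by
$$\frac{n'r_d(t)}{\{n'p_d(t)+\log n\}^{1/2}}+O\{(\log n)^{1/2}\},$$
uniformly in $t$. Choose $t_0$ with $F_n(t_0)\ge F_n/2$. Since $r_d\le p_d$, we have $np_d(t_0)\ge F_n/2\gg\log n$. Thus (8) is $\gtrsim F_n^{1/2}$ at $t_0$, and hence at $\hat t$. Applying the last display at $\hat t$ gives $F_n(\hat t)\gtrsim F_n$.

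Now condition on $\hat t=t$. By (2) and (4),
$$EB_d=e^{\beta d}\int_t^\infty r_0r_1\,d\Lambda.$$
Thus $EB_1/EB_0=e^\beta$. By (D.1), the integral is at least $c_0^2r_0(t)r_1(t)/(1+e^\beta)$.

The kernel of $B_d$ has second moment at most $p_0(t)p_1(t)$. By (4), its two one-argument conditional means are bounded in absolute value by $r_{1-d}(t)I(W>t,D=d)$ and $r_d(t)I(W>t,D=1-d)$. The variance formula for U-statistics gives, with all functions evaluated at $t$,
$$\frac{\operatorname{var}(B_d)}{(EB_d)^2}\lesssim\frac{p_0}{nr_0^2}+\frac{p_1}{nr_1^2}+\frac{p_0p_1}{n^2r_0^2r_1^2}\lesssim F_n(t)^{-1}+F_n(t)^{-2}.$$
Chebyshev's inequality proves (a).

*Part (b), upper bound.* By (D.1) and (9),
$$\frac{r_d^2}{p_d}\gtrsim\frac{\varepsilon^2S_d^2}{\varepsilon S_d+S_d^R}\gtrsim\min(\varepsilon S_d,\ \varepsilon^2S_d^{2-R}).$$
For $R<2$, take $t=0$ to obtain $F_n\gtrsim n\varepsilon^2$. For $R>2$, put $a=e^{|\beta_0|}$ and $t^*=\log(1/\varepsilon)/(R-2+a)$. Then $t^*=O(\log n)$ and
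$$\varepsilon e^{-at^*}=\varepsilon^2e^{(R-2)t^*}=\varepsilon^\gamma.\tag{D.2}$$
Choose $t$ with $\max_dS_d(t)=e^{-t^*}$. Since $|\beta-\beta_0|\le1/\log n$, we have $\min_dS_d(t)=\exp(-e^{|\beta|}t^*)\gtrsim e^{-at^*}$. Hence $F_n\gtrsim n\varepsilon^\gamma$ uniformly over $\mathcal P_n$, and part (a) applies.

*Part (b), lower bound.* Let $\Delta=2\eta(n\varepsilon^\gamma)^{-1/2}=o(1/\log n)$ and $a=e^{|\beta_0|}$. Define $t^*$ as above if $R>2$, and put $t^*=0$ if $R<2$. We construct two laws.

Under the first, the two complier arms have constant hazards $1$ and $a$, assigned so that the log hazard ratio is $\beta_0$. Call them the low and the high arm. In each, $C$ equals $0$ or $\infty$ with probability $1/2$. For each treatment, the noncomplier law puts mass $1/4$ on $(W,\delta)=(0,0)$. It puts a further mass $1/4$ on an uncensored exponential time whose rate is $R$ times the complier hazard for that treatment.

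The second law has the same $\varepsilon$ and the same noncompliers. It differs in three respects.

- The low-arm hazard is $e^\Delta$ on $[0,t^*]$ and $1$ afterwards.
- The high-arm hazard is $a$ on $[0,t^*]$ and $ae^{-\Delta}$ afterwards.
- In the low arm, $\Pr(C=\infty)=\frac12\exp\{(e^\Delta-1)t^*\}$, and otherwise $C=0$.

Its hazards are proportional, and its log hazard ratio differs from $\beta_0$ by $\Delta$ in absolute value. Since $\Delta t^*\to0$, the factor $1/4$ ensures that (9) still holds. Both laws therefore lie in $\mathcal P_n$ for large $n$.

We bound their squared Hellinger distance. Let $q,q'$ be the two complier densities and $g$ the noncomplier density. The Hellinger integrand is at most
$$\min\Big\{\frac{\varepsilon^2(q-q')^2}{(1-\varepsilon)g},\ \ \varepsilon(\sqrt q-\sqrt{q'})^2\Big\}.$$

Suppose that $R>2$. The change in censoring makes the low-arm densities agree after $t^*$, and the high-arm densities agree before $t^*$. Three contributions remain.

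1. In the low arm on $(0,t^*]$, we have $q'/q=\exp\{\Delta+(e^\Delta-1)(t^*-t)\}$. The first bound gives a contribution
$$\lesssim\varepsilon^2\Delta^2\int_0^{t^*}(1+t^*-t)^2e^{(R-2)t}dt\lesssim\varepsilon^2\Delta^2e^{(R-2)t^*}.$$
2. The low-arm atom at zero contributes $\lesssim\varepsilon^2\Delta^2t^{*2}\lesssim\varepsilon^2\Delta^2e^{(R-2)t^*}$.
3. In the high arm after $t^*$, the two densities have the same mass, of order $e^{-at^*}$, and exponential shapes with rates $a$ and $ae^{-\Delta}$. The second bound gives a contribution $\lesssim\varepsilon e^{-at^*}\Delta^2$.

By (D.2), the total is $\lesssim\varepsilon^\gamma\Delta^2$.

If $R<2$, only the high arm changes. For large $n$, the first bound gives a total
$$\lesssim\varepsilon^2\Delta^2\int_0^\infty(1+t)^2\exp\{-(2e^{-\Delta}-R)at\}\,dt\lesssim\varepsilon^2\Delta^2.$$

In both cases the squared Hellinger distance is $\lesssim\eta^2/n$. For small $\eta$, the two $n$-fold products are within total variation distance $1/2$. Under one of them, any estimator errs by at least $\Delta/2$ with probability at least $1/4$. ∎
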